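\documentclass[pra,11pt,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\def\Re{\mathrm{Re}\,}
\def\cE{\mathcal{E}}

\begin{document}

\title{Sandwiched R\'enyi Divergence of Order $\alpha>1$ Satisfies a Dimension-Free Strong Data Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beigi, and independently Frank and Lieb, proved that sandwiched R\'enyi divergence $D_\alpha$ with $\alpha>1$ cannot increase under a quantum channel. We estimate how much it must decrease. Let $\Phi$ be a positive trace-preserving map between matrix algebras. Let $\kappa$ be its contraction coefficient for the sandwiched $\chi^2$-divergence at a state $\sigma$, and let $\eta$ be its contraction coefficient for trace distance. For every $\alpha>1$ we show that $\Phi$ multiplies $e^{(\alpha-1)D_\alpha(\rho\|\sigma)}-1$ by at most $1-\min\{\alpha-1,\frac1{\alpha-1}\}(1-\kappa)$, regardless of the dimension and of the spectrum of $\sigma$. The coefficient of $1-\kappa$ is optimal. The factor is also at most $C_\alpha\kappa^{\alpha-1}\eta^{2-\alpha}$ for $1<\alpha<2$ and $C_\alpha\kappa^{2/\alpha}$ for $\alpha\geq2$, and these bounds are optimal up to the constant $C_\alpha$. For $1<\alpha<2$ and channels that intertwine the modular groups of $\sigma$ and $\Phi(\sigma)$, we find the exact worst-case factor $\kappa^{\alpha-1}$. The proofs combine complex and real interpolation with Clarkson's inequality and a resolvent formula for the divergence.
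\end{abstract}


\maketitle

%*****************
\section{A quantitative form of data processing}\label{sec:intro}

Let $\rho,\sigma$ be density matrices on a finite dimensional Hilbert space with $\supp(\rho)\subseteq\supp(\sigma)$. For $\alpha>1$ their sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log Q_\alpha(\rho\|\sigma),\qquad
Q_\alpha(\rho\|\sigma)=\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,
\]
with the natural logarithm. One has $Q_\alpha(\rho\|\sigma)>1$ unless $\rho=\sigma$. Beigi \cite{Beigi} used complex interpolation to prove the data processing inequality
\begin{align}\label{eq:DPI}
D_\alpha(\Phi(\rho)\|\Phi(\sigma))\leq D_\alpha(\rho\|\sigma)
\end{align}
for all quantum channels $\Phi$ and all $\alpha>1$. Frank and Lieb \cite{FL} proved it for $\alpha\geq1/2$. M\"uller-Hermes and Reeb \cite{MHR} observed that Beigi's proof applies to every positive trace-preserving map. The equality cases are now understood for channels \cite{Jencova} and for positive maps \cite{vLW,JvL}, and Gao and Wilde \cite{GW} obtained remainder terms involving recovery maps.

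A \emph{strong} data processing inequality asks for a loss that is uniform in $\rho$. For a positive trace-preserving map $\Phi$, let $\lambda_\alpha(\Phi,\sigma)$ be the least $\lambda\geq0$ such that
\[
Q_\alpha(\Phi(\rho)\|\Phi(\sigma))-1\leq\lambda\,\big(Q_\alpha(\rho\|\sigma)-1\big)
\]
for all $\rho$ supported in $\supp(\sigma)$. In this notation \eqref{eq:DPI} reads $\lambda_\alpha\leq1$. We compare $\lambda_\alpha$ with two standard measures of noise,
\[
\kappa=\kappa(\Phi,\sigma):=\lambda_2(\Phi,\sigma),\qquad
\eta=\eta(\Phi):=\sup_{\rho\neq\rho'}\frac{\|\Phi(\rho)-\Phi(\rho')\|_1}{\|\rho-\rho'\|_1}.
\]
The first is the contraction coefficient of the sandwiched $\chi^2$-divergence. It is an eigenvalue of an explicit matrix, and it tensorizes \cite{CaoLu}. The second is the Dobrushin coefficient.

For classical channels $\lambda_\alpha\leq\eta$ at every order \cite{Cohen}; see \cite{VEG} for recent work on the contraction of classical R\'enyi divergences. For quantum channels it is known that $\kappa\leq\eta$ \cite{Temme,HR}. Hirche and Tomamichel \cite{HT} proved the Dobrushin bound for relative entropy and for a family of R\'enyi-type divergences that differ from the sandwiched ones. Other bounds use Doeblin coefficients \cite{Hirche}, or compare a divergence with $\chi^2$ at a cost depending on the smallest eigenvalue of $\sigma$ \cite{MZ,GR}. The decay of $D_\alpha$ and of $Q_\alpha-1$ along quantum Markov semigroups is studied in \cite{MHF,LiLu}. A related theorem of Conde-Alonso, Parcet and Ricard \cite{CPR} transfers spectral gaps of Markov maps from $L_2$ to $L_p$; it concerns norms of centered elements and not divergences. To our knowledge, for general channels and $\alpha\neq2$, no bound on $\lambda_\alpha$ in terms of $\kappa$ and $\eta$ alone was known beyond $\lambda_\alpha\leq1$.

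We prove the following. Statements (a), (b) and (c) hold for all positive trace-preserving maps and all $\alpha>1$.
\begin{enumerate}
\item[(a)] \textbf{Remainder term}: with $m=\max\{1,\alpha-1\}$,
\begin{align}\label{eq:remainder}
D_\alpha(\rho\|\sigma)-D_\alpha(\Phi(\rho)\|\Phi(\sigma))\geq-\frac1m\log\Big(\kappa+(1-\kappa)\,e^{-\frac{\alpha-1}{m}D_\alpha(\rho\|\sigma)}\Big).
\end{align}
\item[(b)] \textbf{Strict contraction}: with $c_\alpha=\min\{\alpha-1,\frac{1}{\alpha-1}\}$,
\begin{align}\label{eq:slope}
\lambda_\alpha\leq1-c_\alpha(1-\kappa).
\end{align}
\item[(c)] \textbf{Strong noise}: for a constant $C_\alpha$ depending only on $\alpha$,
\begin{align}\label{eq:small}
\lambda_\alpha\leq\begin{cases}C_\alpha\,\kappa^{\alpha-1}\eta^{2-\alpha}&\quad1<\alpha<2,\\ C_\alpha\,\kappa^{2/\alpha}&\quad\alpha\geq2.\end{cases}
\end{align}
\item[(d)] \textbf{Exact constant}: if $1<\alpha<2$ and $\Phi$ is a channel that intertwines the modular groups of $\sigma$ and $\Phi(\sigma)$, then $\lambda_\alpha\leq\kappa^{\alpha-1}$. For other channels the same holds with an $\alpha$-dependent variant of $\kappa$.
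\end{enumerate}
See Theorem~\ref{thm:main} for (a) and (b), Theorem~\ref{thm:small} for (c), and Theorem~\ref{thm:exact} for (d).

Theorem~\ref{thm:optimal} shows that $c_\alpha$ cannot be increased, that \eqref{eq:small} is optimal up to $C_\alpha$, and that (d) is optimal for every value of $\kappa$. In particular, among the orders $\alpha>1$, the classical Dobrushin bound extends to quantum channels up to a constant exactly when $\alpha\leq2$. For $\alpha>2$ it fails by an unbounded factor already for qubits. We do not know whether $C_\alpha=1$ is admissible for $1<\alpha<2$.

For (a) and (b) we run Beigi's interpolation argument on half of the strip, so that the Hilbert space $L_2$ becomes an endpoint. For (c) we split $Q_\alpha-1$, or its Legendre transform when $\alpha<2$, into a quadratic form and a power of a norm, and estimate the two parts separately. Statement (d) comes from a resolvent formula for $Q_\alpha$.

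Sections~\ref{sec:norms} and~\ref{sec:comparison} prepare these tools, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:tensor} applies them to tensor products and semigroups.

%*****************
\section{Weighted norms and contraction coefficients}\label{sec:norms}

From now on $\Phi$ is positive and trace-preserving, and $\tau=\Phi(\sigma)$. By positivity, $\Phi$ maps operators on $\supp(\sigma)$ to operators on $\supp(\tau)$. Restricting to these subspaces does not change $\lambda_\alpha$ and does not increase $\eta$. We therefore assume that $\sigma$ and $\tau$ are positive definite. We also exclude the trivial case of a one-dimensional input.

We keep the notation of \cite{Beigi}. Thus $p'=p/(p-1)$, the Schatten norms are $\|\cdot\|_p$, and
\[
\Gamma_\sigma(X)=\sigma^{\frac12}X\sigma^{\frac12},\qquad\|X\|_{p,\sigma}=\|\sigma^{\frac1{2p}}X\sigma^{\frac1{2p}}\|_p,\qquad\langle Y,X\rangle_\sigma=\tr\big(Y^\dagger\Gamma_\sigma(X)\big).
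\]
The norms $\|\cdot\|_{p,\sigma}$ and $\|\cdot\|_{p',\sigma}$ are dual under this inner product, and $Q_\alpha(\rho\|\sigma)=\|\Gamma_\sigma^{-1}(\rho)\|_{\alpha,\sigma}^\alpha$.

\begin{theorem}\label{thm:interp}\emph{(Complex interpolation \cite[Theorems 2 and 4]{Beigi})} Let $1\leq p_0\leq p_1\leq\infty$, $0<\theta<1$ and $\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1}$. If a matrix-valued function $F$ is bounded and continuous on the strip $0\leq\Re z\leq1$ and holomorphic inside it, then
\[
\|F(\theta)\|_{p,\tau}\leq\sup_{t\in\mathbb R}\|F(it)\|_{p_0,\tau}^{1-\theta}\ \sup_{t\in\mathbb R}\|F(1+it)\|_{p_1,\tau}^{\theta}.
\]
If a linear map has norm at most $M_j$ from $\|\cdot\|_{p_j,\sigma}$ to $\|\cdot\|_{p_j,\tau}$ for $j=0,1$, then it has norm at most $M_0^{1-\theta}M_1^\theta$ from $\|\cdot\|_{p,\sigma}$ to $\|\cdot\|_{p,\tau}$.
\end{theorem}

Let $\Phi^*$ be the Hilbert-Schmidt adjoint of $\Phi$, and put $T=\Gamma_\tau^{-1}\circ\Phi\circ\Gamma_\sigma$. Both $T$ and $\Phi^*$ are positive and unital, and
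\[
\langle Y,T(X)\rangle_\tau=\langle\Phi^*(Y),X\rangle_\sigma.
\]
Taking $Y=I$ gives $\tr(\tau T(X))=\tr(\sigma X)$. Both maps contract the operator norm by the Russo-Dye theorem \cite{Bhatia}. By duality and interpolation they contract all the weighted $p$-norms. We also need their centered versions, which are again adjoint to each other:
\[
T_0(X)=T(X)-\tr(\sigma X)I,\qquad\Phi_0^*(Y)=\Phi^*(Y)-\tr(\tau Y)I.
\]

\begin{lemma}\label{lem:basic}
We have $\kappa\leq\eta\leq1$, and for every $X$,
\begin{align}\label{eq:L2}
\|T(X)\|_{2,\tau}^2\leq\kappa\|X\|_{2,\sigma}^2+(1-\kappa)|\tr(\sigma X)|^2.
\end{align}
Both $T_0$ and $\Phi_0^*$ have norm $\sqrt\kappa$ between the weighted $2$-norms. For $2<p<\infty$,
\begin{align}\label{eq:Lp}
\|T_0(X)\|_{p,\tau}^p\leq2^{p-2}\kappa\,\|X\|_{p,\sigma}^p,\qquad\|\Phi_0^*(Y)\|_{p,\sigma}^p\leq(4\eta)^{p-2}\kappa\,\|Y\|_{p,\tau}^p.
\end{align}
\end{lemma}

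\begin{proof}
If $X=\Gamma_\sigma^{-1}(\rho-\sigma)$, then $Q_2(\rho\|\sigma)-1=\|X\|_{2,\sigma}^2$ and $Q_2(\Phi(\rho)\|\tau)-1=\|T(X)\|_{2,\tau}^2$. Every hermitian $X$ with $\tr(\sigma X)=0$ is a multiple of such an operator. Moreover $T$ preserves hermiticity, and $\|A+iB\|_{2,\sigma}^2=\|A\|_{2,\sigma}^2+\|B\|_{2,\sigma}^2$ for hermitian $A,B$. So $\sqrt\kappa$ is the norm of $T$ on the orthogonal complement of $I$. Since $T$ sends $I$ to $I$ and its complement into the complement, we obtain \eqref{eq:L2} and the claim about $2$-norms.

For hermitian $Y$ let $\osc(Y)$ be its largest eigenvalue minus its smallest. If $c$ is the midpoint of these two eigenvalues, then for any density matrices $\rho,\rho'$,
\[
\tr\big(\Phi^*(Y)(\rho-\rho')\big)=\tr\big((Y-cI)\Phi(\rho-\rho')\big)\leq\eta\osc(Y).
\]
Hence $\osc(\Phi^*(Y))\leq\eta\osc(Y)$. We now use the eigenvalue argument of \cite{LR,HR}. There is a hermitian $X\neq0$ with $\tr(\sigma X)=0$ and $\Phi^*(T(X))=\kappa X$. As $T$ is positive and unital,
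\[
\kappa\osc(X)\leq\eta\osc(T(X))\leq\eta\osc(X),
\]
and $\osc(X)>0$. So $\kappa\leq\eta$. Also $\eta\leq1$ because $\Phi$ contracts the trace norm.

For hermitian $Y$ the number $\tr(\tau Y)=\tr(\sigma\Phi^*(Y))$ lies between the extreme eigenvalues of $\Phi^*(Y)$, so $\|\Phi_0^*(Y)\|_\infty\leq2\eta\|Y\|_\infty$. For general $Y$ this gives the constant $4\eta$. Clearly $\|T_0(X)\|_\infty\leq2\|X\|_\infty$. Interpolating between $p_0=2$ and $p_1=\infty$ gives \eqref{eq:Lp}.
\end{proof}

Let $\sigma_i$ be the eigenvalues of $\sigma$, and let $X_{ij}$ be the entries of a hermitian $X$ in an eigenbasis of $\sigma$. For an even function $w:\mathbb R\to(0,\infty)$ define the quadratic form
\[
\cE_{w,\sigma}(X)=\sum_{i,j}\sqrt{\sigma_i\sigma_j}\;w(s_{ij})\,|X_{ij}|^2,\qquad s_{ij}=\tfrac12\log(\sigma_i/\sigma_j).
\]
The weight $w=1$ gives $\|X\|_{2,\sigma}^2$, and $w=\cosh$ gives $\tr(\sigma X^2)$. For the weight $\ell(s)=\sinh(s)/s$, the coefficient of $|X_{ij}|^2$ is the logarithmic mean of $\sigma_i$ and $\sigma_j$.

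\begin{lemma}\label{lem:endpoints}
For hermitian $X$ and $Y$,
\[
\cE_{\cosh,\tau}(T_0(X))\leq\cE_{\cosh,\sigma}(X),\qquad\cE_{\ell,\sigma}(\Phi_0^*(Y))\leq\eta\,\cE_{\ell,\tau}(Y).
\]
\end{lemma}

\begin{proof}
Kadison's inequality $T(X)^2\leq T(X^2)$ \cite{Bhatia} gives
\[
\tr(\tau T_0(X)^2)\leq\tr(\tau T(X)^2)\leq\tr(\sigma X^2).
\]

The second inequality is a dual infinitesimal form of the bound of Hirche and Tomamichel \cite{HT}. We repeat their argument to show that positivity of $\Phi$ suffices. Frenkel's formula for relative entropy \cite{Frenkel}, in the form of \cite[Corollary 2.3]{HT}, is
\[
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{\tr(\rho-t\sigma)_+}{t}+\frac{\tr(\sigma-t\rho)_+}{t^2}\Big)dt.
\]
If $\xi=\xi_+-\xi_-$ is hermitian and $\tr\xi\leq0$, choose $c\in[0,1]$ so that $\xi'=\xi_+-c\,\xi_-$ is traceless. Since $\xi\leq\xi'$,
\[
\tr\Phi(\xi)_+\leq\tr\Phi(\xi')_+=\tfrac12\|\Phi(\xi')\|_1\leq\eta\tr\xi_+.
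\]
Therefore $D(\Phi(\rho)\|\tau)\leq\eta D(\rho\|\sigma)$.

Put $L_{ij}=\sqrt{\sigma_i\sigma_j}\,\ell(s_{ij})$ and $g_\sigma(\delta)=\sum_{i,j}|\delta_{ij}|^2/L_{ij}$. For traceless hermitian $\delta$ we have $D(\sigma+\epsilon\delta\|\sigma)=\frac12\epsilon^2g_\sigma(\delta)+o(\epsilon^2)$, and hence $g_\tau(\Phi(\delta))\leq\eta\,g_\sigma(\delta)$. Now let $X=\Phi_0^*(Y)$ and $\delta_{ij}=L_{ij}X_{ij}$. Then $\tr\delta=\tr(\sigma X)=0$ and $g_\sigma(\delta)=\cE_{\ell,\sigma}(X)$. By the Cauchy-Schwarz inequality,
\[
\cE_{\ell,\sigma}(X)=\tr(\delta X)=\tr(\Phi(\delta)Y)\leq\sqrt{g_\tau(\Phi(\delta))\,\cE_{\ell,\tau}(Y)}\leq\sqrt{\eta\,\cE_{\ell,\sigma}(X)\,\cE_{\ell,\tau}(Y)},
\]
which is the claim.
\end{proof}

%*****************
\section{Clarkson's inequality and real interpolation}\label{sec:comparison}

In this section $2<p<\infty$. We write $f\lesssim g$ if $f\leq Cg$ with $C$ depending only on $p$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. For hermitian $X$ define
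\[
W_{p,\sigma}(X)=\|I+X\|_{p,\sigma}^p-1-p\tr(\sigma X),\qquad N_{p,\sigma}(X)=\tr\big(\sigma^{1/p'}X\sigma^{1/p}X\big).
\]
The next lemma splits $W_{p,\sigma}$ into two homogeneous terms. It resembles the non-commutative Burkholder-Rosenthal inequalities \cite{JX}, but has a direct proof.

\begin{lemma}\label{lem:two-term}
For every hermitian $X$ we have $W_{p,\sigma}(X)\asymp N_{p,\sigma}(X)+\|X\|_{p,\sigma}^p$.
\end{lemma}

\begin{proof}
For $a\geq0$ and real $b$ let $d_p(a,b)=|b|^p-a^p-pa^{p-1}(b-a)$. Put $r=p/2-1$ and $q=p/r$, so that $q>2$ and $\frac1p+\frac1q=\frac12$. We claim that
\begin{align}\label{eq:scalar}
d_p(a,b)\asymp(b-a)^2\big(a^{2r}+|b|^{2r}\big),\qquad d_q(a^r,|b|^r)\lesssim d_p(a,b).
\end{align}
All three functions are continuous and homogeneous of degree $p$, so we may restrict to the half circle $a^2+b^2=1$, $a\geq0$. There the first two are positive except at $a=b$, where they vanish to exactly second order. The third is $O((b-a)^2)$ near that point. Compactness gives \eqref{eq:scalar}.

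Let $A\geq0$ and let $B$ be hermitian, with eigenvalues $a_i,b_j$ and orthonormal eigenvectors $e_i,f_j$. Then
\begin{align}\label{eq:klein}
\Delta_p(A,B):=\tr|B|^p-\tr A^p-p\tr\big(A^{p-1}(B-A)\big)=\sum_{i,j}|\langle e_i|f_j\rangle|^2d_p(a_i,b_j)\geq0.
\end{align}
Write $Y=B-A$ and $\Delta=\Delta_p(A,B)$. Clarkson's inequality for Schatten norms \cite{McCarthy} states that $\|B+A\|_p^p+\|B-A\|_p^p\leq2^{p-1}(\|A\|_p^p+\|B\|_p^p)$ for $p\geq2$. It can be rewritten as $\Delta_p(A,\frac{A+B}2)+2^{-p}\|Y\|_p^p\leq\frac12\Delta$. Hence
\begin{align}\label{eq:clarkson}
\|Y\|_p^p\leq2^{p-1}\Delta.
\end{align}
Since $\bra{e_i}Y\ket{f_j}=(b_j-a_i)\langle e_i|f_j\rangle$, the first part of \eqref{eq:scalar} gives
\begin{align}\label{eq:two-sides}
\Delta\asymp\|A^rY\|_2^2+\big\|Y|B|^r\big\|_2^2.
\end{align}
Together these show that $\|A^rY\|_2^2+\|Y\|_p^p\lesssim\Delta$.

For the converse, apply \eqref{eq:clarkson} with exponent $q$ to the pair $A^r,|B|^r$. By \eqref{eq:klein} and the second part of \eqref{eq:scalar},
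\[
\big\||B|^r-A^r\big\|_q^q\lesssim\Delta_q(A^r,|B|^r)\lesssim\Delta.
\]
H\"older's inequality then yields $\|Y|B|^r\|_2\lesssim\|A^rY\|_2+\|Y\|_p\Delta^{1/q}$. Substituting in \eqref{eq:two-sides} we get
\[
\Delta\lesssim\|A^rY\|_2^2+\|Y\|_p^2\,\Delta^{1-2/p},
\]
and Young's inequality gives $\Delta\lesssim\|A^rY\|_2^2+\|Y\|_p^p$.

Finally take $A=\sigma^{1/p}$ and $Y=\sigma^{\frac1{2p}}X\sigma^{\frac1{2p}}$. Then $\Delta=W_{p,\sigma}(X)$, $\|A^rY\|_2^2=N_{p,\sigma}(X)$ and $\|Y\|_p=\|X\|_{p,\sigma}$.
\end{proof}

The term $\|X\|_{p,\sigma}^p$ is controlled by \eqref{eq:Lp}. For the quadratic term we use the $K$-method of real interpolation \cite{BL}, in the following elementary form.

\begin{lemma}\label{lem:real}
Let $U$ be a real-linear map between spaces of hermitian matrices, and let $\mu,\nu$ be positive definite density matrices. Suppose that for some $0<k\leq h$, some even weight $w$ and all $X$,
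\[
\cE_{1,\nu}(U(X))\leq k\,\cE_{1,\mu}(X),\qquad\cE_{w,\nu}(U(X))\leq h\,\cE_{w,\mu}(X).
\]
Let $0<\theta\leq\beta<1$, and let $\varphi:(0,\infty)\to(0,\infty)$ satisfy $r^\theta\varphi(t)\leq\varphi(rt)\leq Kr^\beta\varphi(t)$ for all $r\geq1$ and $t>0$. Then
\[
\cE_{\varphi\circ w,\nu}(U(X))\leq2K\Big(\frac1\theta+\frac K{1-\beta}\Big)\,k^{1-\beta}h^\beta\,\cE_{\varphi\circ w,\mu}(X).
\]
\end{lemma}

\begin{proof}
Fix $t>0$. In an eigenbasis of $\mu$, let $X_1$ consist of the entries of $X$ with $w(s_{ij})\leq t$, and let $X_0=X-X_1$. Both are hermitian because $w$ is even. Thus
\begin{align}\label{eq:K}
\cE_{\min\{t/k,\,w/h\},\nu}(U(X))\leq\frac{2t}k\cE_{1,\nu}(U(X_0))+\frac2h\cE_{w,\nu}(U(X_1))\leq2\,\cE_{\min\{t,w\},\mu}(X).
\end{align}
Let $\psi(v)=\int_0^\infty\min\{t,v\}\varphi(t)t^{-2}dt$. Splitting the integral at $t=v$ and using the growth conditions, we find
\[
\varphi(v)\leq\psi(v)\leq\Big(\frac1\theta+\frac K{1-\beta}\Big)\varphi(v).
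\]
Integrate \eqref{eq:K} against $\varphi(t)t^{-2}dt$. The weight on the right becomes $\psi(w)$. The weight on the left becomes $k^{-1}\psi(kw/h)$, which is at least $k^{-1}K^{-1}(k/h)^\beta\varphi(w)$. The lemma follows.
\end{proof}

\begin{corollary}\label{cor:N}
For hermitian $X$ and $Y$,
\[
N_{p,\tau}(T_0(X))\lesssim\kappa^{2/p}N_{p,\sigma}(X),\qquad N_{p,\sigma}(\Phi_0^*(Y))\lesssim\kappa^{p'-1}\eta^{2-p'}N_{p,\tau}(Y).
\]
\end{corollary}

\begin{proof}
If $\kappa=0$ then $T_0$ and $\Phi_0^*$ vanish, so assume $\kappa>0$. Let $\theta=1-2/p$. The form $N_{p,\sigma}$ has weight $\cosh(\theta s)\asymp e^{\theta|s|}$. We apply Lemma~\ref{lem:real} twice with $k=\kappa$; Lemmas~\ref{lem:basic} and~\ref{lem:endpoints} supply its hypotheses.

For $T_0$ take $w=\cosh$, $h=1$, $\varphi(t)=t^\theta$ and $\beta=\theta$.

For $\Phi_0^*$ take $w=\ell$, $h=\eta$, $\varphi(t)=t^\theta(1+\log_+t)^\theta$ and $\beta=2-p'=\frac{p-2}{p-1}$. The growth conditions hold, with $K$ depending only on $p$, because $\beta>\theta$ and $1+\log_+(rt)\leq(1+\log r)(1+\log_+t)$ for $r\geq1$.

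Both $\cosh s$ and $\ell(s)(1+\log\ell(s))$ are within absolute constant factors of $e^{|s|}$. So in each case $\varphi(w(s))\asymp e^{\theta|s|}$, as required.
\end{proof}

%*****************
\section{The main results and their proofs}\label{sec:main}

In the proofs we abbreviate $Q=Q_\alpha(\rho\|\sigma)$ and $\widehat Q=Q_\alpha(\Phi(\rho)\|\tau)$.

\begin{theorem}\label{thm:main}\emph{(Strong data processing inequality)} Let $\alpha>1$, let $\Phi$ be positive and trace-preserving, and let $\rho,\sigma$ be density matrices with $\supp(\rho)\subseteq\supp(\sigma)$. Then \eqref{eq:remainder} holds. Moreover,
\[
\lambda_\alpha(\Phi,\sigma)\leq1-\min\Big\{\alpha-1,\frac1{\alpha-1}\Big\}\big(1-\kappa(\Phi,\sigma)\big).
\]
\end{theorem}

\begin{proof}
For $\alpha=2$ both claims restate the definition of $\kappa$. Let $\alpha\neq2$. By continuity we may assume that $\rho$ is positive definite. Define
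\[
\omega=\big(\sigma^{-\frac1{2\alpha'}}\rho\,\sigma^{-\frac1{2\alpha'}}\big)^\alpha,\qquad Z(z)=\sigma^{-z/2}\omega^z\sigma^{-z/2},\qquad0\leq\Re z\leq1.
\]
This is the analytic family of \cite{Beigi}, which Jen\v cov\'a \cite{Jencova} used to reduce the equality cases to $\alpha=2$. We have $\tr\omega=Q$ and $Z(1/\alpha)=\Gamma_\sigma^{-1}(\rho)$, so $\widehat Q=\|T(Z(1/\alpha))\|_{\alpha,\tau}^\alpha$. By unitary invariance,
\begin{align}\label{eq:Znorm}
\|Z(x+it)\|_{1/x,\sigma}=Q^x,\qquad0\leq x\leq1,\quad t\in\mathbb R.
\end{align}

To benefit from \eqref{eq:L2} we must control the mean of $Z(z)$. If $\sigma$ and $\omega$ have eigenvalues $\sigma_i,\omega_j$ and orthonormal eigenvectors $e_i,f_j$, this mean is
\[
u(z)=\tr(\sigma Z(z))=\sum_{i,j}|\langle e_i|f_j\rangle|^2\sigma_i^{1-z}\omega_j^z.
\]
Hence $|u(x+it)|\leq u(x)$, and $u$ is log-convex on $[0,1]$. Three of its values are known:
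\[
u(0)=1,\qquad u(1/\alpha)=\tr\rho=1,\qquad u(1)=Q.
\]
By \eqref{eq:L2} and \eqref{eq:Znorm}, for all real $t$,
\[
\|T(Z(\tfrac12+it))\|_{2,\tau}^2\leq M:=\kappa Q+(1-\kappa)u(\tfrac12)^2.
\]

Suppose that $1<\alpha<2$. Then $1/2$ lies between $0$ and $1/\alpha$, so $u(1/2)\leq1$. Also $\|T(Z(1+it))\|_{1,\tau}\leq Q$. Apply Theorem~\ref{thm:interp} to $F(z)=T(Z(1-z/2))$ with $p_0=1$, $p_1=2$ and $\theta=2/\alpha'$. Raising the result to the power $\alpha$ gives
\begin{align}\label{eq:low}
\widehat Q\leq Q^{2-\alpha}M^{\alpha-1}\leq Q^{2-\alpha}(\kappa Q+1-\kappa)^{\alpha-1}.
\end{align}
This is \eqref{eq:remainder} with $m=1$. By the weighted arithmetic-geometric mean inequality, the right hand side is at most $1+\big(1-(\alpha-1)(1-\kappa)\big)(Q-1)$.

Suppose that $\alpha>2$. Then $1/2$ lies between $1/\alpha$ and $1$, and log-convexity gives $u(1/2)^2\leq Q^{\frac{\alpha-2}{\alpha-1}}$. Also $\|T(Z(it))\|_\infty\leq1$. Apply Theorem~\ref{thm:interp} to $F(z)=T(Z(\frac{1-z}2))$ with $p_0=2$, $p_1=\infty$ and $\theta=1-2/\alpha$. We obtain
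\begin{align}\label{eq:high}
\widehat Q\leq M\leq\kappa Q+(1-\kappa)Q^{1-\frac1{\alpha-1}}.
\end{align}
This is \eqref{eq:remainder} with $m=\alpha-1$. By concavity $Q^{1-\frac1{\alpha-1}}\leq1+(1-\frac1{\alpha-1})(Q-1)$, so the right hand side is at most $1+\big(1-\frac{1-\kappa}{\alpha-1}\big)(Q-1)$.
\end{proof}

The theorem gives $\lambda_\alpha<1$ in every case where this is true. Indeed, if $\kappa=1$ then $\Phi^*\circ T$ fixes some $Z=\Gamma_\sigma^{-1}(\rho)$ with $\rho\neq\sigma$. Since $\Phi^*$ is a contraction, $\|Z\|_{\alpha,\sigma}\leq\|T(Z)\|_{\alpha,\tau}$, and so $\lambda_\alpha=1$.

For $\alpha\neq2$ the bound \eqref{eq:slope} does not tend to zero with $\kappa$. The next theorem treats that regime.

\begin{theorem}\label{thm:small}\emph{(Strong noise)} For every $\alpha>1$ there is a constant $C_\alpha$ such that \eqref{eq:small} holds for all positive trace-preserving maps $\Phi$ and all density matrices $\sigma$, in all finite dimensions. In particular $\lambda_\alpha\leq C_\alpha\eta^{\min\{1,2/\alpha\}}$.
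\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:small} and $\kappa\leq\eta$. The cases $\alpha=2$ and $\kappa=0$ are immediate.

Let $\alpha>2$ and $X=\Gamma_\sigma^{-1}(\rho-\sigma)$. Then $Q-1=W_{\alpha,\sigma}(X)$ and $\widehat Q-1=W_{\alpha,\tau}(T_0(X))$. Lemma~\ref{lem:two-term}, Corollary~\ref{cor:N} and \eqref{eq:Lp} give
\[
\widehat Q-1\lesssim\kappa^{2/\alpha}N_{\alpha,\sigma}(X)+\kappa\|X\|_{\alpha,\sigma}^\alpha\lesssim\kappa^{2/\alpha}(Q-1).
\]

Now let $1<\alpha<2$ and $p=\alpha'>2$. By the inequalities of H\"older and Young and their equality cases, $Q/\alpha$ is the maximum of $\tr(\rho H)-\frac1p\|H\|_{p,\sigma}^p$ over hermitian $H$. With $H=I+X$ this becomes
\begin{align}\label{eq:legendre}
\frac{Q-1}\alpha=\max_{X=X^\dagger}\Big\{\tr\big((\rho-\sigma)X\big)-\frac1pW_{p,\sigma}(X)\Big\}.
\end{align}
Put $v=\kappa^{\alpha-1}\eta^{2-\alpha}$, and note that $v^{p-1}=\kappa\eta^{p-2}$. Let $\lambda=Cv$, where $C>0$ will be chosen below. Given a hermitian $Y$ on the output space, let $X=\Phi_0^*(Y)/\lambda$. By Lemma~\ref{lem:two-term}, Corollary~\ref{cor:N} and \eqref{eq:Lp},
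\begin{align*}
\lambda W_{p,\sigma}(X)&\lesssim\lambda^{-1}N_{p,\sigma}(\Phi_0^*(Y))+\lambda^{1-p}\|\Phi_0^*(Y)\|_{p,\sigma}^p\\
&\lesssim C^{-1}N_{p,\tau}(Y)+C^{1-p}\|Y\|_{p,\tau}^p\\
&\lesssim(C^{-1}+C^{1-p})\,W_{p,\tau}(Y).
\end{align*}
The implied constants do not involve $C$. We can therefore fix $C$, depending only on $\alpha$, so that $\lambda W_{p,\sigma}(X)\leq W_{p,\tau}(Y)$. Then
\[
\tr\big((\Phi(\rho)-\tau)Y\big)-\frac1pW_{p,\tau}(Y)\leq\lambda\Big(\tr\big((\rho-\sigma)X\big)-\frac1pW_{p,\sigma}(X)\Big)\leq\lambda\,\frac{Q-1}\alpha.
\]
Maximizing over $Y$ and using \eqref{eq:legendre} for the output pair gives $\widehat Q-1\leq\lambda(Q-1)$.
\end{proof}

For channels and $1<\alpha<2$ there is also a bound with no unspecified constant. For an arbitrary matrix $X$ let
\[
S_\sigma(X)=\tr\big(X^\dagger\sigma^{1/\alpha'}X\sigma^{1/\alpha}\big).
\]
Let $\kappa_\alpha=\kappa_\alpha(\Phi,\sigma)$ be the least $k\geq0$ such that $S_\sigma(\Phi^*(Y))\leq kS_\tau(Y)$ for all matrices $Y$ with $\tr(\tau Y)=0$. Like $\kappa$, this is the square of a singular value. For channels it is at most one, by the monotonicity form of Lieb's concavity theorem \cite{Uhlmann}. We say that $\Phi$ \emph{intertwines the modular groups} if $\Phi(\sigma^{it}X\sigma^{-it})=\tau^{it}\Phi(X)\tau^{-it}$ for all $X$ and all real $t$. Examples are classical channels with a diagonal $\sigma$, and unital channels with $\sigma$ maximally mixed.

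\begin{theorem}\label{thm:exact}\emph{(Exact constant)} For $1<\alpha<2$ and every quantum channel $\Phi$,
\[
\lambda_\alpha(\Phi,\sigma)\leq\kappa_\alpha(\Phi,\sigma)^{\alpha-1}.
\]
If $\Phi$ intertwines the modular groups then $\kappa_\alpha=\kappa$, and hence $\lambda_\alpha\leq\kappa^{\alpha-1}$.
\end{theorem}

\begin{proof}
We use the method of quadratic forms and resolvents developed in \cite{PW,CRS,LR}, with a pair of forms adapted to $Q_\alpha$. We may assume that $\rho$ is positive definite and that $\Phi(\rho)\neq\tau$. For $t>0$ let
\begin{align}\label{eq:chi}
\chi(t)=\max_X\Big\{2\Re\tr\big((\rho-\sigma)X\big)-\tr(X^\dagger\rho X)-tS_\sigma(X)\Big\},
\end{align}
where $X$ ranges over all matrices. We evaluate this in two ways.

First let $A=\sigma^{-\frac1{2\alpha'}}\rho\,\sigma^{-\frac1{2\alpha'}}$ and $R(V)=AV\sigma^{-1/\alpha}$. The map $R$ is positive definite for the Hilbert-Schmidt inner product $\langle\cdot,\cdot\rangle$. Under the substitution $V=\sigma^{\frac1{2\alpha'}}X\sigma^{\frac1{2\alpha}}$, and with $\Omega=\sigma^{1/2}$,
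\[
S_\sigma(X)=\langle V,V\rangle,\quad\tr(X^\dagger\rho X)=\langle V,RV\rangle,\quad\tr(\sigma X)=\langle\Omega,V\rangle,\quad\tr(\rho X)=\langle\Omega,RV\rangle.
\]
Hence $\chi(t)=\langle\Omega,(R-1)^2(R+t)^{-1}\Omega\rangle$. Moreover $\langle\Omega,\Omega\rangle=\langle\Omega,R\Omega\rangle=1$ and $\langle\Omega,R^\alpha\Omega\rangle=\tr A^\alpha=Q$. With $b=\sin(\pi(\alpha-1))/\pi$ we have $r^\alpha=b\int_0^\infty t^{\alpha-2}r^2(r+t)^{-1}dt$ for $r>0$. Subtracting the tangent line at $r=1$ gives
\[
r^\alpha-1-\alpha(r-1)=b\int_0^\infty\frac{t^\alpha}{(1+t)^2}\,\frac{(r-1)^2}{r+t}\,dt.
\]
Therefore $Q-1=b\int_0^\infty t^\alpha(1+t)^{-2}\chi(t)\,dt$.

Second, write $X=X_0+cI$ with $\tr(\sigma X_0)=0$, and put $y=\tr(\rho X_0)$. Let $\mathrm{Var}_\rho(X)=\tr(X^\dagger\rho X)-|\tr(\rho X)|^2\geq0$. The expression in \eqref{eq:chi} equals
\[
2\Re y-\mathrm{Var}_\rho(X_0)-tS_\sigma(X_0)-|y+c|^2-t|c|^2.
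\]
The minimum of $|y+c|^2+t|c|^2$ over $c$ is $\frac t{1+t}|y|^2$. Optimizing also over scalar multiples of $X_0$, we find $\chi(t)^{-1}=G(t)+\frac t{1+t}$, where
\[
G(t)=\min\big\{\mathrm{Var}_\rho(X)+tS_\sigma(X):\ \tr(\sigma X)=0,\ \tr(\rho X)=1\big\}.
\]
Combining the two evaluations,
\begin{align}\label{eq:resolvent}
Q-1=b\int_0^\infty\frac{t^\alpha\,dt}{(1+t)^2G(t)+t(1+t)}.
\end{align}

Let $\widehat G$ be the corresponding function for $\Phi(\rho)$ and $\tau$, and let $k>0$ satisfy $\kappa_\alpha\leq k\leq1$. If $Y$ satisfies the constraints for $\widehat G$, then $X=\Phi^*(Y)$ satisfies those for $G$. The Schwarz inequality $XX^\dagger\leq\Phi^*(YY^\dagger)$ gives $\mathrm{Var}_\rho(X)\leq\mathrm{Var}_{\Phi(\rho)}(Y)$, and by definition $S_\sigma(X)\leq kS_\tau(Y)$. Hence $G(s/k)\leq\widehat G(s)$ for all $s>0$. Substituting $t=s/k$ in \eqref{eq:resolvent} and using $k\leq1$,
\[
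Q-1=k^{1-\alpha}\,b\int_0^\infty\frac{s^\alpha\,ds}{(k+s)^2G(s/k)+s(k+s)}\geq k^{1-\alpha}(\widehat Q-1).
\]
Taking the infimum over $k$ proves the first claim.

If $\Phi$ intertwines the modular groups, then $\Phi^*$ maps each eigenspace of $Y\mapsto\tau Y\tau^{-1}$ into the eigenspace of $X\mapsto\sigma X\sigma^{-1}$ with the same eigenvalue $r$ (or to zero, if there is none). On either side these eigenspaces are orthogonal for both $S$ and the weighted $2$-norm, and on each of them $S$ equals $r^{1/\alpha'-1/2}$ times the squared weighted $2$-norm. The constraint $\tr(\tau Y)=0$ involves only the component with $r=1$. So $\kappa_\alpha$ is the squared norm of $\Phi_0^*$ between the weighted $2$-norms, which is $\kappa$.
\end{proof}

The following examples match the three theorems. The qubit channel in (iii) belongs to a family used in \cite{LR,HR} to separate contraction coefficients of monotone metrics.

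\begin{theorem}\label{thm:optimal}\emph{(Optimality)} Let $\alpha>1$ and $0<k\leq h\leq1$.
\begin{enumerate}
\item[(i)] For every $x>0$ there is a sequence of classical channels and diagonal states with $\kappa\leq k$ and $\eta\leq h$, along which $Q_\alpha(\rho\|\sigma)-1\to x$ and $Q_\alpha(\Phi(\rho)\|\Phi(\sigma))-1\to k^{\alpha-1}h^{2-\alpha}x$.
\item[(ii)] The supremum of $\lambda_\alpha$ over classical channels and diagonal $\sigma$ with $\kappa\leq k$ is at least $1-\frac{1-k}{(\alpha-1)k}$.
\item[(iii)] There is a qubit channel with $\eta=k$ and $\lambda_\alpha(\Phi,I/2)\geq b_\alpha k^{2/\alpha}$, where $b_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
A classical channel is understood to measure in the computational basis first. It annihilates off-diagonal entries, so for diagonal $\sigma$ its coefficient $\kappa$ can be computed on diagonal inputs.

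(i) Let $v=k/h$, $0<\epsilon<v$ and $\sigma=(\epsilon,1-\epsilon)$. Consider the binary channel that fixes $0$ and sends $1$ to $0$ with probability $q=\frac{\epsilon(1-v)}{v(1-\epsilon)}$. Then $\tau=(\epsilon/v,\,(1-q)(1-\epsilon))$. The channel multiplies traceless diagonal inputs by $1-q$, so
\[
\kappa=(1-q)^2\frac{\sigma_0\sigma_1}{\tau_0\tau_1}=v(1-q)\leq v.
\]
Take $\rho=(y,1-y)$ with $y=x^{1/\alpha}\epsilon^{1/\alpha'}$. As $\epsilon\to0$ we have $y\to0$ and $q/y\to0$. Hence $Q\to1+x$ and $\widehat Q\to1+v^{\alpha-1}x$. Now erase the output with probability $1-h$. This multiplies each of $\widehat Q-1$, $\kappa$ and $\eta$ by $h$, and $hv^{\alpha-1}=k^{\alpha-1}h^{2-\alpha}$.

(ii) Use the same binary channel with $v=k$, and take $\rho=(0,1)$. As $\epsilon\to0$,
\[
Q-1=(\alpha-1)\epsilon+o(\epsilon),\qquad\widehat Q-1=\frac\epsilon k\big((1-k)^\alpha+\alpha k-1\big)+o(\epsilon).
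\]
The limit of the ratio is at least $\frac{\alpha k-1}{(\alpha-1)k}=1-\frac{1-k}{(\alpha-1)k}$.

(iii) Choose $0<\epsilon\leq1/2$ with $2\sqrt{\epsilon(1-\epsilon)}=k$. Let $\Phi$ measure in the computational basis and prepare $\ket{\psi_\pm}=\sqrt{1-\epsilon}\,\ket0\pm\sqrt\epsilon\,\ket1$, with the sign $+$ for outcome $0$. The trace distance of these two states is $k$, so $\eta=k$. For $\sigma=I/2$ and $\rho=\ket0\bra0$ we have $\tau=\mathrm{diag}(1-\epsilon,\epsilon)$, $Q=2^{\alpha-1}$ and
\[
\widehat Q=\bra{\psi_+}\tau^{-1/\alpha'}\ket{\psi_+}^\alpha=\big((1-\epsilon)^{1/\alpha}+\epsilon^{1/\alpha}\big)^\alpha\geq1+\alpha(\epsilon^{1/\alpha}-\epsilon).
\]
Since $k^2/4\leq\epsilon\leq1/2$, we have $\epsilon^{1/\alpha}-\epsilon\geq(1-2^{-1/\alpha'})(k/2)^{2/\alpha}$, which proves (iii).
\end{proof}

Suppose that $\lambda_\alpha\leq1-c(1-\kappa)$ holds for all channels. Letting $k\to1$ in (i) with $h=1$ gives $c\leq\alpha-1$, and doing so in (ii) gives $c\leq1/(\alpha-1)$. Thus $c_\alpha$ is the best constant in \eqref{eq:slope}.

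Next consider the supremum of $\lambda_\alpha$ under the constraints $\kappa\leq k$ and $\eta\leq h$. By (i), (iii) and Theorem~\ref{thm:small}, it is of order $k^{\alpha-1}h^{2-\alpha}$ for $1<\alpha<2$ and of order $k^{2/\alpha}$ for $\alpha\geq2$, with constants depending only on $\alpha$. For $\alpha>2$ the ratio $\lambda_\alpha/\eta$ in (iii) is unbounded as $k\to0$. Part (i) with $h=1$ also shows that Theorem~\ref{thm:exact} is sharp for every value of $\kappa$.

Finally, the right hand side of \eqref{eq:remainder} tends to $\frac1m\log\frac1\kappa$ as $D_\alpha(\rho\|\sigma)\to\infty$. This limit cannot be increased: take $x$ large in (i), with $h=1$ for $\alpha\leq2$ and $h=k$ for $\alpha\geq2$. In these examples the loss stays bounded while the divergence grows. So $D_\alpha$ itself has no contraction factor below one that depends only on $\alpha$ and $\kappa>0$, which is why we work with $Q_\alpha-1$.

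%*****************
\section{The contraction is uniform over tensor products}\label{sec:tensor}

Quantum strong data processing constants need not tensorize \cite{Cao}. The coefficient $\kappa$ does, as shown by Cao and Lu \cite{CaoLu}. Our bounds therefore hold for any number of channel uses.

\begin{theorem}\label{thm:tensor}
Let $\alpha>1$, let $\Phi_1,\dots,\Phi_n$ be quantum channels with input states $\sigma_1,\dots,\sigma_n$, and put $k=\max_i\kappa(\Phi_i,\sigma_i)\leq\max_i\eta(\Phi_i)$. Then
\[
\lambda_\alpha\Big(\bigotimes_i\Phi_i,\bigotimes_i\sigma_i\Big)\leq\min\Big\{1-c_\alpha(1-k),\ C_\alpha k^{\min\{\alpha-1,\,2/\alpha\}}\Big\}.
\]
\end{theorem}

\begin{proof}
The weighted $L_2$ spaces of the product states are Hilbert space tensor products, and $T=\bigotimes_iT_i$. Each $T_i$ is the direct sum of the identity on multiples of $I$ and a map of norm at most $\sqrt k\leq1$ on the orthogonal complement. So $T$ has norm at most $\sqrt k$ on the orthogonal complement of $I$, and the product channel has $\kappa\leq k$. Apply Theorems~\ref{thm:main} and~\ref{thm:small}, using $\eta\leq1$.
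\end{proof}

The state $\rho$ may here be entangled across all $n$ systems. In continuous time we obtain a Beckner-type decay estimate of the kind studied in \cite{LiLu}. It requires no detailed balance condition, and its rate involves $\sigma$ only through the Poincar\'e constant.

\begin{corollary}
Let $\Phi_t=e^{t\mathcal L}$ be a semigroup of positive trace-preserving maps that fixes a positive definite density matrix $\sigma$. Suppose that for some $g>0$ we have $-\langle Y,\mathcal L^*(Y)\rangle_\sigma\geq g\|Y\|_{2,\sigma}^2$ for all hermitian $Y$ with $\tr(\sigma Y)=0$. Then for all $\alpha>1$, $t\geq0$ and density matrices $\rho$,
\[
Q_\alpha(\Phi_t(\rho)\|\sigma)-1\leq e^{-2c_\alpha gt}\big(Q_\alpha(\rho\|\sigma)-1\big).
\]
\end{corollary}

\begin{proof}
Differentiating $\|\Phi_t^*(Y)\|_{2,\sigma}^2$ for such $Y$ shows that $\kappa(\Phi_t,\sigma)\leq e^{-2gt}$. Applying \eqref{eq:slope} $n$ times to $\Phi_{t/n}$ gives the factor $\big(1-c_\alpha(1-e^{-2gt/n})\big)^n$. This tends to $e^{-2c_\alpha gt}$ as $n\to\infty$.
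\end{proof}

\end{document}
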